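\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\KL}[2]{\mathrm{D}_{\mathrm{KL}}\left(#1\Vert #2\right)}
\newcommand{\defeq}{\stackrel{\mathrm{def}}{=}}
\newcommand{\step}[1]{\medskip\noindent\underline{\textit{Step #1.}}}
\allowdisplaybreaks

\title{When Is Unbalanced Transport Light?\\ A Sharp Query Threshold for Conditional Entropic Plans\\ with KL Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
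\maketitle

\begin{abstract}
Continuous solvers for unbalanced entropic optimal transport (UEOT) translate an input $x\in\R^d$ by sampling the conditional plan $\gamma^*(\cdot|x)$. They are used on multimodal data in high dimension, but their guarantees do not say when this task has polynomial cost. We locate the boundary for the quadratic cost, KL marginal penalties of weight $\tau$, and any fixed regularization $\varepsilon>0$. We assume that both densities have sub-Gaussian tails and that the Hessians of their negative logarithms lie between $-\ell I$ and $LI$. If $\tau\ell<1$, we sample $\gamma^*(\cdot|x)$ to Wasserstein error $\delta$ with a number of score queries that is polynomial in $d$, $1/\delta$ and the size of the two scores at $x$. The degree depends on $\tau,\varepsilon,\ell,L$. Log-concavity is not needed, although for every $\ell>0$ sampling a marginal of the plan takes exponentially many score queries in the worst case. If $\tau\ell>1$, every algorithm needs $e^{\Omega(d)}$ queries in the worst case. This holds even if it knows the target exactly and can sample any reweighting of the source. The critical value $\tau\ell=1$ is not covered.
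\end{abstract}

\section{Introduction}

Unbalanced optimal transport replaces the marginal constraints of the transport problem by penalties \cite{chizat,liero}. It is a common tool for unpaired translation between distributions whose modes have different weights \cite{yanguhler,eyring,gazdieva}. In this application one receives a new point $x$ and has to draw its translation from the conditional plan $\gamma^*(\cdot|x)$.

Gazdieva et al.\ \cite{gazdieva} asked for a solver of the entropic problem that is both cheap and provably correct. Their U-LightOT solver fits Gaussian mixtures to the dual variables. For compactly supported data, they bound its estimation error and prove universal approximation. These results bound neither the number of components nor the work needed to fit them, and the authors name scalability as a limitation. This leaves the question behind their paper open: \emph{when can an unbalanced plan between multimodal distributions be sampled at a cost polynomial in the dimension?}

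We answer this question for log-smooth densities that are accessed through queries, except at one critical value. The answer depends on the product of the penalty weight $\tau$ and the bound $\ell$ on the negative curvature of $-\log p$ and $-\log q$. It does not depend on $\varepsilon$ or on the upper curvature bound $L$.

\medskip\noindent\textbf{Contributions.} Fix $\tau,\varepsilon,L>0$ and $\ell\ge0$. We consider the quadratic cost, KL penalties, and densities with sub-Gaussian tails that obey these curvature bounds.
\begin{itemize}
\item For $\tau\ell<1$, we represent $\gamma^*(\cdot|x)$ by the fixed point of a contraction whose ratio does not depend on $d$ or $\varepsilon$ (\S\ref{sec-derivation}). This gives a sampler whose cost is polynomial in $d$, the inverse accuracy and the size of the scores at $x$ (\S\ref{sec-algorithm}, Theorem \ref{thm-upper}). The degree grows only logarithmically in $\tau/\varepsilon$.
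\item For $\tau\ell>1$, we prove a worst-case lower bound of $e^{\Omega(d)}$ queries. It holds even when exact conditional samplers for both distributions are available (Theorem \ref{thm-lower}).
\item For every $\ell>0$, we show that sampling the first marginal of the plan takes $e^{\Omega(d)}$ density and score queries in the worst case (Proposition \ref{prop-marginal}).
\end{itemize}
Thus, in the worst case, translation is exponentially easier than sampling the plan when $0<\tau\ell<1$. It is exponentially harder than sampling the data when $\tau\ell>1$.

\medskip\noindent\textbf{Notations.} We write $|\cdot|$ for the Euclidean norm, $\angle(x,y)$ for the angle between two vectors and $\mathbb W_2$ for the Wasserstein distance. Absolutely continuous measures are identified with their densities. A measure $\gamma$ on $\R^d\times\R^d$ has marginals $\gamma_x,\gamma_y$ and mass $\|\gamma\|_1$. For $F:\R^d\to\R$ we put
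\[
\overline F(x)\defeq\sup_y\{\langle x,y\rangle-F(y)\},\qquad
F^\sharp(x)\defeq\varepsilon\log\int e^{(\langle x,y\rangle-F(y))/\varepsilon}dy,\qquad
F_\tau(x)\defeq F(x)+\frac{|x|^2}{2\tau}.
\]
Finally, $\alpha\defeq\tau/(\tau+\varepsilon)$ and $\Theta\defeq1/(1-\alpha)=1+\tau/\varepsilon$.

\section{Background}

\textbf{Unbalanced EOT with KL penalties.} For positive measures let $\KL{\mu}{\nu}=\int(\mu\log\frac\mu\nu-\mu+\nu)$ and $H(\gamma)=-\int\gamma\log\gamma+\|\gamma\|_1$. As in \cite{gazdieva}, the UEOT plan $\gamma^*$ between probability densities $p=e^{-V}$ and $q=e^{-W}$ minimizes
\begin{equation}\label{eq-primal}
\int\frac{|x-y|^2}{2}\,d\gamma-\varepsilon H(\gamma)+\tau\KL{\gamma_x}{p}+\tau\KL{\gamma_y}{q}
\end{equation}
over finite positive measures with finite second moment.

\medskip\noindent\textbf{The class of densities.} For $\ell\ge0$ and $L>0$, let $\cC_d(\ell,L)$ consist of the probability densities $e^{-V}$ on $\R^d$ such that $\nabla V$ is Lipschitz,
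\[
-\ell I\preceq\nabla^2V\preceq LI\quad\text{almost everywhere},\qquad \liminf_{|x|\to\infty}V(x)/|x|^2>0 .
\]
The tail condition is qualitative and enters none of our bounds. The number of modes, their weights and the barriers between them are unrestricted.

\medskip\noindent\textbf{Optimality system.} Versions of the following statement are well known \cite{chizat,garg,gazdieva}. Since our domain is unbounded, we include a proof.

\begin{proposition}[Form of the plan]\label{prop-system}
For $p,q\in\cC_d(\ell,L)$, problem \eqref{eq-primal} has a unique minimizer. It equals $\gamma^*(x,y)=\exp\{(\langle x,y\rangle-A(x)-B(y))/\varepsilon\}$, where $A,B\in C^1(\R^d)$ satisfy
\begin{equation}\label{eq-system}
A=\alpha(\varepsilon V_\tau+B^\sharp),\qquad B=\alpha(\varepsilon W_\tau+A^\sharp).
\end{equation}
\end{proposition}

In particular, $\gamma^*(y|x)=\exp\{(\langle x,y\rangle-B(y)-B^\sharp(x))/\varepsilon\}$ is defined for every $x$. Adding constants to $V$ and $W$ only shifts $A$ and $B$ by constants, so it does not change this conditional law.

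\medskip\noindent\textbf{Computational setup.} An algorithm knows $\tau,\varepsilon,\ell,L$ and receives an input $x$. It may be randomized and adaptive, and it must output an approximate sample from $\gamma^*(\cdot|x)$. We consider two kinds of queries to $p$, and the same two to $q$.
\begin{itemize}
\item A \emph{point query} at $z$ returns $p(z)$ and the score $-\nabla V(z)$.
\item A \emph{sampling query} specifies a measurable $g\ge0$ with $0<\int gp<\infty$, and returns a fresh sample from $gp/\int gp$.
\end{itemize}
Our sampler uses only scores. Our main lower bound allows both kinds. Sampling queries include ordinary data samples, samples conditioned on a set, and exact denoising at any noise level.

\section{Related Work}

\textbf{Continuous solvers.} Neural solvers for unbalanced transport use adversarial training or flow matching \cite{yanguhler,eyring}. The light solvers \cite{korotin,gazdieva} minimize a nonconvex objective over Gaussian mixtures. These works do not bound the total cost of reaching a given accuracy. Closed forms exist for Gaussian data \cite{janati,yangzhang}. Garg et al.\ \cite{garg} derive a one-sided version of \eqref{eq-system} for soft-constrained Schr\"odinger bridges.

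\medskip\noindent\textbf{Statistical guarantees.} Sample complexity of unbalanced transport is studied in \cite{sejourne,andrade,ponnoprat}. For balanced entropic transport, \cite{rigollet} gives dimension-free rates for bounded costs, with constants exponential in the cost bound divided by $\varepsilon$. In our class the cost between typical points is at least of order $d$, so bounds of that form are exponential in $d$. We know of no earlier guarantee polynomial in $d$ for UEOT between general non-log-concave densities, and of no earlier computational threshold in $\tau$.

\medskip\noindent\textbf{Lower bounds.} Sampling a general log-smooth density takes exponentially many point queries \cite{lee,he}. The proofs hide a bump of high density, and Proposition \ref{prop-marginal} borrows this idea. A single sample reveals such a bump, so Theorem \ref{thm-lower} needs another construction. Our sampling queries extend the conditional sampling model of \cite{canonne}. The overall picture (Table \ref{tab}) resembles the computational transition of the hard-core model \cite{weitz,sly}.

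\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Law to sample} & \textbf{Regime} & \textbf{Access} & \textbf{Worst-case queries}\\
\midrule
$p$ \cite{lee,he} & log-smooth & point queries & $e^{\Omega(d)}$\\
$\gamma_x^*/\|\gamma^*\|_1$ (Proposition \ref{prop-marginal}) & $\ell>0$ & point queries & $e^{\Omega(d)}$\\
$\gamma^*(\cdot|x)$ (Theorem \ref{thm-upper}) & $\tau\ell<1$ & scores & polynomial\\
$\gamma^*(\cdot|x)$ (Theorem \ref{thm-lower}) & $\tau\ell>1$ & point and sampling queries & $e^{\Omega(d)}$\\
\bottomrule
\end{tabular}
\caption{Query complexity for fixed $\tau,\varepsilon,\ell,L$, with scores of polynomial size at the input $x$.}\label{tab}
\end{table}

\section{The Sampler and the Threshold}

We derive a fixed-point equation (\S\ref{sec-derivation}), turn it into an algorithm (\S\ref{sec-algorithm}), credit the tools used (\S\ref{sec-prior}) and state the complexity bounds (\S\ref{sec-bounds}). All proofs are in Appendix \ref{sec-proofs}.

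\subsection{Derivation of the Fixed-Point Equation}\label{sec-derivation}

Assume $\tau\ell<1$ and fix $x$. By \eqref{eq-system}, the score of $\gamma^*(\cdot|x)$ at $y$ involves $\nabla A^\sharp(y)$, which is the mean of the reverse conditional law $\gamma^*(\cdot|y)$. That law in turn involves a forward conditional mean, and so on. We therefore solve for the whole chain
\[
X_0=x,\qquad X_1\sim\gamma^*(dy|X_0),\qquad X_2\sim\gamma^*(dx|X_1),\qquad X_3\sim\gamma^*(dy|X_2),\ \dots
\]
This chain may mix exponentially slowly. We do not need it to mix, because the penalties discount its $k$-th step by $\alpha^k$.

Define
\begin{equation}\label{eq-constants}
\kappa\defeq\frac{1+\tau L}{1-\tau\ell},\qquad \rho\defeq\frac{\kappa-1}{\kappa+1},\qquad b\defeq\frac1\tau+\frac{L-\ell}{2}\ge\frac1{2\tau}.
\end{equation}
Let $\lambda\in(0,1)$ solve $1-\lambda^2=\varepsilon\sqrt\alpha\,b\lambda$, and put $s\defeq\varepsilon\lambda/\sqrt\alpha$. Write $V_k=W$ for odd $k$ and $V_k=V$ for even $k$. The densities enter only through the maps
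\begin{equation}\label{eq-N}
N_k(z)\defeq z-\frac1b\Big(\frac z\tau+\alpha^{\frac{k-1}2}\nabla V_k\big(x+\alpha^{-\frac{k-1}2}z\big)\Big),\qquad k\ge1 .
\end{equation}
The Jacobian of $N_k$ is $I-(I/\tau+\nabla^2V_k)/b$, so $N_k$ is $\rho$-Lipschitz. The condition $\tau\ell<1$ is exactly what makes this bound smaller than one.

Let $\omega$ be a standard Brownian motion in $\R^d$ with respect to a filtration $(\cF_t)_{t\ge0}$. Let $\mathbb H$ be the Hilbert space of sequences $F=(F_k)_{k\ge1}$ of random vectors with $\|F\|^2\defeq\sum_k\E|F_k|^2<\infty$. Write $N(F)=(N_k(F_k))_{k\ge1}$ and
\begin{gather}
\Pi_k\defeq\int_0^1\E[\,\cdot\,|\cF_{k-1+t}]\,dt,\qquad g_k\defeq\sqrt{s\alpha^{k-1}}\,(\omega_k-\omega_{k-1}),\qquad \xi_k\defeq\sum_{i=0}^{k-1}\lambda^ig_{k-i},\nonumber\\
(\cT F)_k\defeq(1-\lambda^2)\sum_{i=0}^{k-1}\sum_{j=0}^\infty\lambda^i(-\lambda)^j\,\Pi_{k-i}F_{k-i+j}.\label{eq-T}
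\end{gather}

\begin{theorem}[Fixed-point form of the conditional plan]\label{thm-fixed}
Let $p,q\in\cC_d(\ell,L)$, $\tau\ell<1$ and $x\in\R^d$. The operator $\cT$ has norm at most one on $\mathbb H$. The equation
\begin{equation}\label{eq-fixed}
Z=\xi+\cT N(Z)
\end{equation}
has a unique solution in $\mathbb H$. It is a function of $\omega$, and $x+Z_1$ has law $\gamma^*(\cdot|x)$.
\end{theorem}

Equation \eqref{eq-fixed} contains no dual potential and no normalizing constant.

\subsection{The Sampling Procedure}\label{sec-algorithm}

\textbf{A random form of $\cT$.} Given an index $k$ and a path $\omega$, draw independent integers $I,J\ge0$ with $\Prob(I=i)=\Prob(J=i)=(1-\lambda)\lambda^i$, and a uniform $t\in[0,1]$. If $I\ge k$, put $\sigma=0$; terms multiplied by $\sigma=0$ are omitted. Otherwise put $\sigma=(-1)^J$ and $k'=k-I+J$. Let $\omega'$ follow $\omega$ until time $k-I-1+t$ and continue with fresh Brownian increments. If $F\in\mathbb H$ is a function of the path, then
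\begin{equation}\label{eq-random}
(\cT F)_k(\omega)=w\,\E[\sigma F_{k'}(\omega')\,|\,\omega],\qquad w\defeq\frac{1+\lambda}{1-\lambda}.
\end{equation}

\noindent\textbf{Recursion.} Let $M\defeq\lceil18\kappa w^2\rceil$ and $Z^0\equiv0$. For $n\ge1$ define
\begin{equation}\label{eq-mlp}
Z^n_k(\omega)\defeq\xi_k(\omega)+\sum_{l=0}^{n-1}\frac{w}{M^{n-l}}\sum_{(\sigma,k',\omega')}\sigma\Big[N_{k'}\big(Z^l_{k'}(\omega')\big)-\mathbf 1_{l\ge1}N_{k'}\big(Z^{l-1}_{k'}(\omega')\big)\Big].
\end{equation}
For each $l$, the inner sum runs over $M^{n-l}$ independent draws of $(\sigma,k',\omega')$ from $(k,\omega)$. Different levels and different recursive calls use fresh randomness.

\medskip\noindent\textbf{Inference.} The output is $\widehat Y\defeq x+Z_1^n(\omega)$ for a Brownian path $\omega$. Only finitely many coordinates and path values are read, so \eqref{eq-mlp} can be simulated exactly. There is no training stage.

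\subsection{Connection to Related Prior Works}\label{sec-prior}

We represent each step of the chain by F\"ollmer's drift \cite{follmer,lehec}. The proof of $\|\cT\|\le1$ is a discrete relative of the monotonicity method for forward--backward equations \cite{hupeng}. Bounding Hessians of entropic potentials through the Brascamp--Lieb inequality follows \cite{chewi}. Recursion \eqref{eq-mlp} and its error analysis adapt the multilevel Picard method \cite{hutzenthaler}, in the fixed-point form of \cite{beck}. The additional idea is to rescale the $k$-th state by $\alpha^{k/2}$. This makes the coupling between consecutive states antisymmetric, so that only the convexity of $V_\tau$ and $W_\tau$ matters.

\subsection{Complexity Bounds}\label{sec-bounds}

\begin{theorem}[Polynomial cost below the threshold]\label{thm-upper}
Let $p,q\in\cC_d(\ell,L)$ with $\tau\ell<1$. Let $x\in\R^d$, $G\ge\max\{|\nabla V(x)|,|\nabla W(x)|\}$ and
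\[
\Delta\defeq2\kappa\sqrt\Theta\,\big(\sqrt{(\tau+\varepsilon)d}+\tau G\big).
\]
For $0<\delta<\Delta$ and $n=\lceil4\kappa\log(\Delta/\delta)\rceil$, we have $\mathbb W_2\big(\mathrm{Law}(\widehat Y),\gamma^*(\cdot|x)\big)\le\delta$. The number of score queries is at most
\[
Q\defeq(10^4\kappa\Theta^2)^n\le10^4\kappa\Theta^2\,(\Delta/\delta)^{4\kappa\log(10^4\kappa\Theta^2)}.
\]
The expected number of real arithmetic operations and scalar random draws is $O(dQ^2)$. If the scores are replaced by measurable fields with uniform error at most $\delta_0$, the Wasserstein error is at most $\delta+16\kappa\tau\sqrt\Theta\,\delta_0$.
\end{theorem}

If $G=O(\sqrt d)$ and $\delta$ is a fixed multiple of $\sqrt d$, the number of queries is bounded \emph{independently of $d$}. Adding a little noise to the output gives a guarantee in relative entropy, and hence in total variation.

\begin{corollary}[Accuracy in relative entropy]\label{cor-kl}
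Under the same assumptions, let $\eta\in(0,1]$ and $L'\defeq\alpha(L+1/\tau)+\varepsilon^{-2}(1/\tau-\ell)^{-1}$. Run the sampler with exact scores and $\delta\le\eta/(2\sqrt{L'd})$. Add independent $\mathcal N(0,\frac{\eta}{4L'd}I)$ noise to its output. The resulting law $\widehat\mu$ satisfies $\KL{\widehat\mu}{\gamma^*(\cdot|x)}\le\eta$.
\end{corollary}

The next theorem shows that no algorithm can pass the value $\tau\ell=1$.

\begin{theorem}[Exponential cost above the threshold]\label{thm-lower}
Let $\tau,\varepsilon,L>0$, $\tau\ell>1$ and $d\ge2$. There is a density $q\in\cC_d(\ell,L)$ with the following property. For every algorithm that makes at most $Q$ point and sampling queries, there is $p\in\cC_d(\ell,L)$ such that its output $\widehat Y$ on the input $X\sim p$ satisfies
\[
\Prob\big(|\widehat Y-Y|\le\sqrt d\,\big)\le(Q+5)\,e^{-d/32}.
\]
Here $Y$ is any random vector whose conditional law given $X$ is $\gamma^*(\cdot|X)$, coupled with $\widehat Y$ in any way. Moreover, $p$ is strongly log-concave and $\nabla V(0)=\nabla W(0)=0$.
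\end{theorem}

So with $e^{o(d)}$ queries the average total variation error tends to one, and the Wasserstein error is at least of order $\sqrt d$. Typical inputs of these instances have $G=O(\sqrt d)$, the case in which Theorem \ref{thm-upper} uses a bounded number of queries.

The hard target is radial. Any amount of negative curvature in $W_\tau$ lets us arrange that the translation of a point near the origin spreads over a large sphere. We then lower a Gaussian source density in the far part of a hidden cone. This breaks the symmetry and pulls the translation into the cone. Sampling does not reveal the cone, because mass was only removed there.

\begin{proposition}[The marginal is hard on both sides]\label{prop-marginal}
Let $\tau,\varepsilon,\ell,L>0$ and $d\ge2$. For every algorithm that has no input and makes at most $Q$ point queries, there are $p=q\in\cC_d(\ell,L)$ for which the law of its output is at total variation distance at least $0.99-(Q+1)e^{-d/8}$ from $\gamma_x^*/\|\gamma^*\|_1$.
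\end{proposition}

\noindent\textbf{In summary}, the worst-case cost of translation changes from polynomial to exponential at $\tau\ell=1$. For $0<\tau\ell<1$, an efficient score-based method cannot in general proceed by first learning to sample the joint plan.

\section{Examples}

\subsection{Mixtures of Gaussians}

Let $p$ and $q$ be finite Gaussian mixtures with common covariance $aI$. Suppose the means of each mixture form a set of diameter at most $D$. Then $\nabla^2V(x)=I/a-\Sigma(x)/a^2$, where $\Sigma(x)\preceq D^2I/4$ is the posterior covariance of the component mean. Theorem \ref{thm-upper} applies with $L=1/a$ whenever
\[
\tau\Big(\frac{D^2}{4a^2}-\frac1a\Big)<1 .
\]
Also, $G$ can be taken to be $1/a$ times the largest distance from $x$ to a mean. The query bound is then independent of the number of components and of the imbalance between their weights.

\subsection{Entropy Relative to the Product Measure}

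Many works use $\varepsilon\KL{\gamma}{p\otimes q}$ in place of $-\varepsilon H(\gamma)$, e.g., \cite{sejourne,janati}. By identity \eqref{eq-rewrite} below, that problem has the same conditional plans as \eqref{eq-primal} for the normalized densities proportional to $p^{1/\alpha}$ and $q^{1/\alpha}$. These lie in $\cC_d(\ell/\alpha,L/\alpha)$ exactly when $p,q\in\cC_d(\ell,L)$. So the sampler applies when $(\tau+\varepsilon)\ell<1$. The $\alpha$-th power of our hard source is again a Gaussian lowered in a cone, so the last step of the proof of Theorem \ref{thm-lower} applies to it as well. The threshold for this formulation is therefore $(\tau+\varepsilon)\ell=1$.

\section{Discussion}

\textbf{Potential impact.} The weight $\tau$ is usually tuned to trade fidelity to the input against fidelity to the target. Our results show that it also decides whether translation is tractable over the log-smooth class. Below the threshold, uniformly accurate score models for the two domains suffice. Above it, exact samplers for both domains do not suffice, so a polynomial guarantee for any solver must use further structure.

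\medskip\noindent\textbf{Limitations.} The upper bound assumes access to scores and says nothing about learning them from data. Its degree is large and diverges as $\tau\ell\uparrow1$ or $\varepsilon\downarrow0$. We make no claim of practical speed and report no experiments. The lower bounds are worst-case statements. The critical case $\tau\ell=1$ and penalties other than KL remain open.

\appendix
\section{Proofs}\label{sec-proofs}

\subsection{Proof of Proposition \ref{prop-system}}

\begin{proof}
The measures $\mu=p^\alpha$ and $\nu=q^\alpha$ are finite and have sub-Gaussian tails. Put $\gamma_0=e^{-|x-y|^2/(2\varepsilon)}\mu\otimes\nu$. Since $(\tau+\varepsilon)\alpha=\tau$, objective \eqref{eq-primal} equals, up to a constant,
\begin{equation}\label{eq-rewrite}
\varepsilon\KL{\gamma}{\gamma_0}+\tau\KL{\gamma_x}{\mu}+\tau\KL{\gamma_y}{\nu}.
\end{equation}
This functional is strictly convex and lower semicontinuous on $L^1$, and its sublevel sets are weakly compact. Hence it has a unique minimizer $\gamma^*$ among finite positive measures. Finiteness of the last two terms implies that $\gamma^*$ has a finite second moment.

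Suppose $\gamma^*$ vanishes on a set $S$ of positive measure, and add $t\mathbf 1_S\gamma_0$ to it. The first term changes by $\varepsilon(t\log t-t)\gamma_0(S)$. The other terms are convex in $t$ and finite at $t=1$, so they increase by at most $O(t)$. This contradicts minimality for small $t$. Thus $\gamma^*>0$ almost everywhere.

Differentiating along $\gamma^*(1+tf)$ for all bounded $f$ gives, almost everywhere,
\[
\varepsilon\log\gamma^*+\tfrac12|x-y|^2+\tau\log(\gamma_x^*/p)+\tau\log(\gamma_y^*/q)=0 .
\]
This is the stated form with $A=\tau(\log\gamma_x^*+V_\tau)$ and $B=\tau(\log\gamma_y^*+W_\tau)$. Integration in $y$ gives $\varepsilon\log\gamma_x^*=B^\sharp-A$, which is the first equation of \eqref{eq-system} almost everywhere. The second is symmetric. The convex functions $A^\sharp,B^\sharp$ are finite almost everywhere, hence everywhere. As log-Laplace transforms they are then smooth. So \eqref{eq-system} defines $C^1$ versions of $A$ and $B$.
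\end{proof}

\subsection{Proof of Theorem \ref{thm-fixed}}

We recall F\"ollmer's construction in the form we need.

\begin{lemma}[\cite{follmer,lehec}]\label{lem-follmer}
Let $\pi=e^{-\Phi}$ be a probability density with $\Phi$ strongly convex and $\nabla\Phi$ Lipschitz, and let $s>0$. Let $(\mathsf x_t)_{t\le1}$ be the coordinate process on Wiener space, with filtration $(\cF_t)$. Put $Y=\sqrt s\,\mathsf x_1$ and reweight Wiener measure by $f(Y)$, where $f=d\pi/d\mathcal N(0,sI)$. Under the new measure $Y\sim\pi$, and there is an $(\cF_t)$-Brownian motion $\omega$ with
\[
Y=\sqrt s\,\omega_1+\int_0^1\E[Y-s\nabla\Phi(Y)\,|\,\cF_t]\,dt .
\]
\end{lemma}
Indeed, by Girsanov's theorem $\mathsf x$ has drift $\sqrt s\,\E[\nabla\log f(Y)|\cF_t]$, and $\nabla\log f(y)=y/s-\nabla\Phi(y)$.

\begin{proof}[Proof of Theorem \ref{thm-fixed}] We first prove the contraction and then identify its fixed point.

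\step1 Let $S$ be the shift $(SF)_k=F_{k-1}$, with $F_0=0$. It is an isometry of $\mathbb H$. Let $(\Pi F)_k=\Pi_kF_k$. As an average of orthogonal projections, $\Pi$ is self-adjoint and $0\preceq\Pi\preceq I$. Definition \eqref{eq-T} reads
\[
\cT=(1-\lambda^2)(I-\lambda S)^{-1}\Pi(I+\lambda S^*)^{-1}.
\]
Given $F$, put $P=(I+\lambda S^*)^{-1}F$, $Z=\cT F$ and $D=Z-\lambda SZ=(1-\lambda^2)\Pi P$. Since $\langle\Pi P,P\rangle\ge\|\Pi P\|^2$, we have $(1-\lambda^2)\langle D,P\rangle\ge\|D\|^2$. Each $Z_{k-1}$ is $\cF_{k-1}$-measurable, so $\Pi SZ=SZ$ and $(1-\lambda^2)\langle SZ,P\rangle=\langle SZ,D\rangle$. Therefore
\begin{align*}
(1-\lambda^2)\langle Z,F\rangle&=(1-\lambda^2)\langle D+2\lambda SZ,P\rangle\ge\langle D+2\lambda SZ,D\rangle\\
&=\langle Z+\lambda SZ,Z-\lambda SZ\rangle=(1-\lambda^2)\|Z\|^2 .
\end{align*}
By Cauchy--Schwarz, $\|\cT F\|\le\|F\|$.

Using $1-\lambda^2=s\alpha b$ and $b\ge1/(2\tau)$, we get
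\begin{equation}\label{eq-sizes}
\|\xi\|^2=\frac{sd\,\Theta}{1-\lambda^2}\le2\Theta(\tau+\varepsilon)d,\qquad \|N(0)\|\le2\tau\sqrt\Theta\,\max\{|\nabla V(x)|,|\nabla W(x)|\}.
\end{equation}
So $Z\mapsto\xi+\cT N(Z)$ is a $\rho$-contraction of $\mathbb H$, and it has a unique fixed point. For a function of $\omega$, conditioning on $\cF_t$ is the same as conditioning on $(\omega_r)_{r\le t}$. Hence the iterates started at $0$, and their limit, are functions of $\omega$ that do not depend on the filtered space.

\step2 The functions $A^\sharp,B^\sharp$ are convex. By \eqref{eq-system}, both $A/\varepsilon$ and $B/\varepsilon$ are then $\alpha(1/\tau-\ell)$-strongly convex. The Hessians of $A^\sharp,B^\sharp$ are conditional covariances of $\gamma^*$ divided by $\varepsilon$. By the Brascamp--Lieb inequality \cite{brascamp}, an $a$-strongly log-concave law has covariance at most $I/a$. Using \eqref{eq-system} again, every conditional law of $\gamma^*$ has the form $e^{-\Phi}$ with
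\begin{equation}\label{eq-conditional}
\alpha(1/\tau-\ell)I\preceq\nabla^2\Phi\preceq L'I,
\end{equation}
where $L'$ is the constant of Corollary \ref{cor-kl}.

Put $Y_k=X_k-x$. On each time interval $[k-1,k]$, apply Lemma \ref{lem-follmer} conditionally on the past to the law $e^{-\Phi_k}$ of $Y_k$ given $X_{k-1}$. This realizes the chain on one filtered space with a Brownian motion $\omega$. The chain is Markov with respect to $(\cF_k)$, and
\[
Y_k=\sqrt s\,(\omega_k-\omega_{k-1})+\Pi_k[Y_k-s\nabla\Phi_k(Y_k)].
\]
The gradients of $A^\sharp$ and $B^\sharp$ are conditional means. Differentiating \eqref{eq-system} and using $\alpha/\tau=(1-\alpha)/\varepsilon$ gives
\[
\nabla\Phi_k(Y_k)=\alpha\Big(\nabla V_k(x+Y_k)+\frac{Y_k}\tau\Big)+\frac{\alpha\,\E[Y_{k+1}|\cF_k]-Y_{k-1}}{\varepsilon}.
\]
Set $Z_k=\alpha^{(k-1)/2}Y_k$, so that $Z_0=0$. Recall that $s\sqrt\alpha/\varepsilon=\lambda$ and $s\alpha b=1-\lambda^2$. The last two displays and the tower property give
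\[
Z_k=g_k+\lambda Z_{k-1}+\Pi_k\big[\lambda^2Z_k+(1-\lambda^2)N_k(Z_k)-\lambda Z_{k+1}\big].
\]
In terms of $D_k=Z_k-\lambda Z_{k-1}$, this is
\begin{equation}\label{eq-backward}
D_k=g_k+\Pi_k\big[(1-\lambda^2)N_k(Z_k)-\lambda D_{k+1}\big].
\end{equation}

\step3 If $X_0$ is drawn from $\gamma_x^*/\|\gamma^*\|_1$, each $X_k$ follows one of the two normalized marginals of $\gamma^*$. These have finite second moments, so $\sum_k\alpha^k\E|X_k-X_0|^2<\infty$. Hence $Z\in\mathbb H$ for almost every starting point $x$.

For such $x$, iterate \eqref{eq-backward}, using $\Pi_k\Pi_{k+j}=\Pi_k$ and $\Pi_kg_{k+j}=0$ for $j\ge1$. The remainder $(-\lambda)^j\Pi_kD_{k+j}$ tends to zero in $L^2$, so
\[
D_k=g_k+(1-\lambda^2)\sum_{j\ge0}(-\lambda)^j\,\Pi_kN_{k+j}(Z_{k+j}).
\]
Since $Z_k=\sum_{i<k}\lambda^iD_{k-i}$, the sequence $Z$ solves \eqref{eq-fixed}. Moreover $x+Z_1=X_1\sim\gamma^*(\cdot|x)$.

Finally, replacing $x$ by $x'$ changes $N$ by at most $\sqrt\Theta\max\{\ell,L\}|x-x'|/b$, uniformly on $\mathbb H$. So the fixed point is continuous in $x$. The law $\gamma^*(\cdot|x)$ is also continuous in $x$, by Scheff\'e's lemma. The identity of laws therefore holds for every $x$.
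\end{proof}

\subsection{Proofs of Theorem \ref{thm-upper} and Corollary \ref{cor-kl}}

\begin{proof}[Proof of Theorem \ref{thm-upper}]
We treat inexact scores directly; the exact case is $\delta_0=0$. The algorithm then uses a map $\widehat N$ with $\|\widehat N(F)-N(F)\|\le\iota\defeq2\tau\sqrt\Theta\,\delta_0$ for all $F$.

\step1 Let $Z$ solve \eqref{eq-fixed}, and put $e_n^2=\sum_k\E|Z_k^n(\omega)-Z_k(\omega)|^2$. By \eqref{eq-sizes} and $1/(1-\rho)\le\kappa$,
\[
e_0=\|Z\|\le\kappa(\|\xi\|+\|N(0)\|)\le\Delta,\qquad \|N(0)\|\le\Delta .
\]
We set $e_{-1}=\Delta$.

Let $F^l_k(\omega)$ be the mean of $\widehat N_k(Z_k^l(\omega))$ over the internal randomness. By \eqref{eq-random}, the conditional means in \eqref{eq-mlp} telescope, and $\E[Z^n|\omega]=\xi+\cT F^{n-1}$. By $\|\cT\|\le1$ and Jensen's inequality, this is within $\rho e_{n-1}+\iota$ of $Z$ in $\mathbb H$.

Given $\omega$, the summands of \eqref{eq-mlp} are independent. For fixed $I,J,t$, the path $\omega'$ is Brownian and the map $k\mapsto k'$ is injective. So the second moment of one term $\sigma[\cdots]$ at level $l$, summed over $k$, is at most $(e_l+e_{l-1}+2\iota)^2$. Adding squared bias and variance gives
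\begin{equation}\label{eq-error}
e_n^2\le(\rho e_{n-1}+\iota)^2+w^2\sum_{l=0}^{n-1}M^{l-n}(e_l+e_{l-1}+2\iota)^2 .
\end{equation}

\step2 Put $r=(1-1/(2\kappa))^{1/2}$. We have $\rho^2\le1-1/\kappa$ and $Mr^2-1\ge8\kappa w^2$. Hence
\[
\rho^2+4w^2\sum_{j\ge1}(Mr^2)^{-j}\le r^2 .
\]
We claim that $e_l\le r^l\Delta+8\kappa\iota$ for all $l\ge-1$. This holds for $l=-1,0$. If it holds below $n$, insert it into \eqref{eq-error} and apply Minkowski's inequality. This gives
\[
e_n\le r^n\Delta+r\cdot8\kappa\iota+2\iota\le r^n\Delta+8\kappa\iota,
\]
because $1-r\ge1/(4\kappa)$. For the stated $n$ we have $r^n\Delta\le e^{-n/(4\kappa)}\Delta\le\delta$. By Theorem \ref{thm-fixed}, the Wasserstein error is at most $e_n$. This proves both error bounds.

\step3 Let $Q_n$ be the largest possible number of queries in a call at level $n$, with $Q_0=Q_{-1}=0$. Then $Q_n\le\sum_{l<n}M^{n-l}(2+Q_l+Q_{l-1})$, and induction gives $Q_n\le(5M)^n$. The same recursion bounds the number of subcalls.

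If $\lambda\le1/2$, then $w\le3$. Otherwise we use $1-\lambda^2=\varepsilon\sqrt\alpha\,b\lambda\ge\lambda/(2\Theta)$, which gives $w\le2\Theta(1+\lambda)^2/\lambda\le9\Theta$. In both cases $5M\le10^4\kappa\Theta^2$.

All variables $I,J,t$ can be drawn before the paths. Each path is a concatenation of at most $n+1$ pieces of independent Brownian motions. These are needed only at branching times and at integer times up to the index of a call. That index is at most $1$ plus a sum of $n$ geometric variables, so its mean is at most $1+nw$. Sorting these times and simulating the increments takes $O(dnMQ)=O(dQ^2)$ operations in expectation.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-kl}]
Write $\pi=\gamma^*(\cdot|x)=e^{-\Phi}$, $a=\eta/(4L'd)$ and $\pi_a=\pi*\mathcal N(0,aI)$. Then $\delta^2\le\eta a$. Joint convexity of relative entropy gives $\KL{\widehat\mu}{\pi_a}\le\delta^2/(2a)\le\eta/2$. Convexity of $\Phi$ gives $\pi_a/\pi\le\exp(a|\nabla\Phi|^2/2)$. By \eqref{eq-conditional} and integration by parts, $\int|\nabla\Phi|^2d\pi\le L'd$. Hence $\int|\nabla\Phi|^2d\widehat\mu\le2L'd+2L'^2(\delta^2+ad)$, and
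\[
\KL{\widehat\mu}{\pi}\le\frac\eta2+aL'd+a^2L'^2(\eta+d)\le\frac\eta2+\frac\eta4+\frac\eta8 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm-lower}}

We start with a comparison principle for \eqref{eq-system}.

\begin{lemma}[Comparison]\label{lem-comparison}
Let $(A,B)$ and $(A',B')$ be pairs of continuous functions whose plans $\gamma=e^{(\langle x,y\rangle-A-B)/\varepsilon}$ and $\gamma'=e^{(\langle x,y\rangle-A'-B')/\varepsilon}$ have finite mass. Suppose that $(A,B)$ solves \eqref{eq-system} and that
\[
A'\ge\alpha(\varepsilon V_\tau+B'^\sharp),\qquad B'\le\alpha(\varepsilon W_\tau+A'^\sharp).
\]
Then $A\le A'$ and $B\ge B'$. The statement also holds with all four inequalities reversed.
\end{lemma}

\begin{proof}
The assumptions say that
\[
\gamma_x=e^{A/\tau-V_\tau},\quad\gamma'_x\le e^{A'/\tau-V_\tau},\quad\gamma_y=e^{B/\tau-W_\tau},\quad\gamma'_y\ge e^{B'/\tau-W_\tau}.
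\]
So $\gamma_x>\gamma_x'$ on $S=\{A>A'\}$ and $\gamma_y<\gamma_y'$ on $T=\{B<B'\}$. For $\nu=\gamma-\gamma'$ we have
\[
\nu(S\times\R^d)-\nu(\R^d\times T)=\nu(S\times T^c)-\nu(S^c\times T).
\]
The right side is nonpositive, since $\gamma\le\gamma'$ on $S\times T^c$ and $\gamma\ge\gamma'$ on $S^c\times T$. The left side is positive unless both open sets $S,T$ are empty. Exchanging $x$ and $y$ gives the reversed statement.
\end{proof}

For a unit vector $\theta$, define the cones
\[
K_\theta=\{z:\langle z,\theta\rangle>|z|/2\}\ \subset\ K'_\theta=\{z:\langle z,\theta\rangle>|z|/4\}.
\]
A spherical cap $\{\theta:\theta_1\ge t\}$ has normalized measure at most $e^{-dt^2/2}$ \cite[Lemma 2.2]{ball}. So, for fixed $z$ and uniform $\theta$,
\begin{equation}\label{eq-cap}
\Prob(z\in K_\theta)\le e^{-d/8},\qquad\Prob(z\in K_\theta')\le e^{-d/32}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm-lower}]
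Fix any $r>0$. All constants below depend only on $\tau,\varepsilon,\ell,L,r$, and never on $d$. We work at the scale $R=C_*\sqrt d$, where $C_*>10$ is chosen last, and put $\beta=R^2/\varepsilon$. Constants denoted by $C$ or $C_1$ do not depend on $C_*$. Steps 1--6 construct $q$ and $(p_\theta)$ whose plans satisfy
\begin{equation}\label{eq-goal}
\gamma^*_\theta\big(\{y\in K_\theta:|y|\ge R/2\}\,\big|\,x\big)\ge1-e^{-d}\qquad\text{whenever }|x|\le r\sqrt d .
\end{equation}

\step1 \emph{A radial solution with suprema in place of integrals.} Let $m=\varepsilon(1/\tau+L/2)$. Then $\alpha m>1-\alpha$, so the positive root $\Lambda$ of $\Lambda^2=\alpha(1+m\Lambda)$ exceeds $1$. For $\eta\in(0,1)$, define $h\in C^1[0,\infty)$ by
\[
h=0\ \text{ on }[0,1],\qquad h''(t)=\min\{\Lambda,\eta(1+\log t)\}\ \text{ for }t>1 .
\]
Put
\begin{equation}\label{eq-radial}
B_0(y)=h(|y|)+\eta(1-|y|^2)_+^2,\qquad A_0(x)=\alpha\Big(\frac m2|x|^2+\overline{B_0}(x)\Big),\qquad U=\frac{B_0}\alpha-\overline{A_0}.
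\end{equation}
Then $\overline{B_0}(x)=u(|x|)$, where $u(0)=0$ and $u'$ is the inverse of $h':[1,\infty)\to[0,\infty)$. Thus $u'(0)=1$, $0<u''\le1/\eta$, and $u''=1/\Lambda$ for large arguments. Likewise $\overline{A_0}(y)=v(|y|)$. Its supremum is attained at the nonnegative multiple of $y$ of length $v'(|y|)$, and the first-order condition gives
\[
v'(t)=h'(\sigma),\qquad\text{where $\sigma=\sigma(t)$ solves }\alpha(\sigma+mh'(\sigma))=t .
\]
In particular, $v'$ is nondecreasing, vanishes on $[0,\alpha]$ and is positive beyond $\alpha$.

For $f=h/\alpha-v$, differentiation gives, almost everywhere,
\[
\alpha f''(t)=\big[h''(t)-h''(\sigma)\big]+\frac{m\,h''(\sigma)^2}{1+m\,h''(\sigma)} .
\]
The last term lies in $[0,\alpha m]$ by the choice of $\Lambda$. Since $0\le h'(\sigma)\le\Lambda\sigma$, we have $\alpha\le t/\sigma\le\Lambda^2$. So the bracket has absolute value at most $\eta(1+|\log(t/\sigma)|)\le C\eta$. Hence $-C\eta\le f''\le m+C\eta$, and $f''=m$ for large $t$. The tangential eigenvalue $f'(t)/t$ of the Hessian of $f(|\cdot|)$ is an average of $f''$, so it obeys the same bounds. The function $(1-|y|^2)_+^2$ has an $8$-Lipschitz gradient. Therefore
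\[
-C\eta I\preceq\nabla^2U\preceq(m+C\eta)I .
\]
Fix $\eta$ so that $C\eta\le\varepsilon\min\{\ell-1/\tau,L/2\}$. \emph{This is the only use of $\tau\ell>1$.} Define $q$, up to normalization, by $W_\tau(Ry)=\beta U(y)$. Then $\nabla^2W(Ry)=\nabla^2U(y)/\varepsilon-I/\tau$, and the radial second derivative of $W$ equals $L/2$ far from the origin. So $q\in\cC_d(\ell,L)$ and $\nabla W(0)=0$.

\step2 \emph{Estimates for the Fenchel gaps.} Define the nonnegative functions
\[
\Gamma_B(x,y)=\overline{B_0}(x)+B_0(y)-\langle x,y\rangle,\qquad\Gamma_A(y,x)=\overline{A_0}(y)+A_0(x)-\langle x,y\rangle .
\]
Separating radial and angular parts, and using the strong convexity of $A_0$, we get
\begin{align*}
\Gamma_B(x,y)&\ge\eta(1-|y|^2)_+^2+|x||y|-\langle x,y\rangle,\\
\Gamma_A(y,x)&\ge\tfrac{\alpha m}2\big(|x|-v'(|y|)\big)^2+|x||y|-\langle x,y\rangle .
\end{align*}
Put $t_0=(1+\alpha)/2$ and $r_0=v'(t_0)/2>0$. Choose an integer $n\ge1$ with $\alpha^{n-1}\le(1-\alpha^2)/2$, and let $\varphi=\pi/(8n)$. For $0\le j\le n$ set
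\[
\mathcal X_j=\{x:|x|\ge r_0,\ \angle(x,\theta)\le\tfrac\pi4-j\varphi\},\qquad\mathcal Y_j=\{y:|y|\ge t_0,\ \angle(y,\theta)\le\tfrac\pi4-j\varphi\}.
\]
Let $c=\min\{\eta(1-t_0^2)^2,\ \alpha mr_0^2/2,\ r_0t_0(1-\cos\varphi)\}>0$. The two lower bounds imply, for $j<n$,
\begin{equation}\label{eq-gap}
\begin{aligned}
\Gamma_B(x,y)&\ge c&&\text{if $|y|<t_0$, or if $x\in\mathcal X_{j+1}$ and $y\notin\mathcal Y_j$},\\
\Gamma_A(y,x)&\ge c&&\text{if $y\in\mathcal Y_{j+1}$ and $x\notin\mathcal X_j$}.
\end{aligned}
\end{equation}

Next let $\Gamma$ be either gap, let $F\in\{A_0,B_0\}$ be the corresponding function, and let $z_*$ be a zero of $\Gamma(z,\cdot)$. We claim that, with $\iota=C_1/C_*$ for a large enough $C_1$, and for every $z$,
\begin{equation}\label{eq-laplace}
\Gamma(z,z')\le\iota\ \text{ if }|z'-z_*|\le1/C_*,\qquad R^d\int e^{-\beta\Gamma(z,z')/2}dz'\le e^{\beta\iota}.
\end{equation}

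For the first bound, $F$ is the sum of a Lipschitz function and a function with Lipschitz gradient. For $A_0$, the Lipschitz part is $\alpha|x|$. So, for $|e|\le1$,
\[
\Gamma(z,z_*+e)+\Gamma(z,z_*-e)=F(z_*+e)+F(z_*-e)-2F(z_*)\le C|e| ,
\]
and both terms on the left are nonnegative.

For the second bound, $F$ is also the sum of a Lipschitz function and a strongly convex function $F_1$. For $B_0$, obtain $F_1$ from $h(|\cdot|)$ by raising $h''$ to $\eta$ on $[0,1]$. Let $z_1$ minimize $F_1-\langle z,\cdot\rangle$. From $\overline F(z)\ge\langle z,z_1\rangle-F(z_1)$ we get $\Gamma(z,z')\ge|z'-z_1|^2/C-C$. Since $\Gamma\ge0$ and $\beta\ge d/\varepsilon$, a Gaussian integral bounds the left side by $(CC_*)^d\le e^{CC_*d}$. As $\beta\iota=C_1C_*d/\varepsilon$, this proves \eqref{eq-laplace}.

A ball of radius $1/C_*=\sqrt d/R$ has volume at least $R^{-d}$. Hence \eqref{eq-laplace} also gives
\begin{equation}\label{eq-laplace2}
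e^{-\beta\iota}\le R^d\int e^{-\beta\Gamma(z,z')}dz'\le e^{\beta\iota}.
\end{equation}

\step3 \emph{The sources.} Take smooth functions $\chi_1,\chi_2:\R\to[0,1]$. Let $\chi_1$ vanish up to $r_0/2$ and equal $1$ from $r_0$ on. Let $\chi_2$ vanish up to $1/2$ and equal $1$ from $1/\sqrt2$ on. Put $\chi_\theta(x)=\chi_1(|x|)\chi_2(\langle x,\theta\rangle/|x|)$. This function vanishes outside $K_\theta$ and equals $1$ on $\mathcal X_0$. Its gradient and the operator norm of its Hessian are bounded by $C$. We enlarge $C_1$ so that $\chi_\theta$ is $C_1$-Lipschitz. Define $p_\theta$, up to normalization, by
\[
V(x)=\tfrac L4|x|^2+\beta\zeta\chi_\theta(x/R),\qquad\text{that is,}\qquad V_\tau(Rx)=\beta\big(\tfrac m2|x|^2+\zeta\chi_\theta(x)\big).
\]
Put
\[
D_*=\frac{\alpha\zeta}{1-\alpha^2},\qquad E_*=\alpha D_*,\qquad\iota'=\frac\iota{1-\alpha}.
\]
Then $D_*=\alpha(\zeta+E_*)$, $(1-\alpha^2)E_*=\alpha^2\zeta$ and $\alpha(\iota'+\iota)\le\iota'$. Fix $\zeta\in(0,1)$ so small that $\frac L4I\preceq\nabla^2V\preceq LI$ and $D_*\le c/4$. Then $p_\theta\in\cC_d(\ell,L)$ is strongly log-concave and $\nabla V(0)=0$. We require $C_*$ to be large enough that $\iota'\le c/4$.

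\step4 \emph{Global bounds on the true potentials.} Let $(A,B)$ be the solution of \eqref{eq-system} from Proposition \ref{prop-system}, shifted by constants to match the unnormalized $V,W$. Define
\[
D(x)=R^{-2}A(Rx)-A_0(x),\qquad E(y)=B_0(y)-R^{-2}B(Ry).
\]
By \eqref{eq-radial}, system \eqref{eq-system} becomes
\begin{align}
D(x)&=\alpha\zeta\chi_\theta(x)+\frac\alpha\beta\log\Big(R^d\int e^{\beta(E(y)-\Gamma_B(x,y))}dy\Big),\label{eq-D}\\
E(y)&=-\frac\alpha\beta\log\Big(R^d\int e^{-\beta(D(x)+\Gamma_A(y,x))}dx\Big).\label{eq-E}
\end{align}
Substitute the constants $(D_*+\iota',E_*+\iota')$ for $(D,E)$. By \eqref{eq-laplace2}, both equations then hold with ``$\ge$''. For the constants $(-\iota',-\iota')$, both hold with ``$\le$''.

The plans of these constant pairs have finite mass. Indeed, by \eqref{eq-laplace2}, integration in $y$ leaves at most a multiple of $e^{-\beta(A_0-\overline{B_0})(x)}$. The radial second derivative of $A_0-\overline{B_0}$ equals $\alpha m-(1-\alpha)/\Lambda>0$ far from the origin, so this is integrable. Lemma \ref{lem-comparison} now yields, everywhere,
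\begin{equation}\label{eq-global}
-\iota'\le D\le D_*+\iota',\qquad-\iota'\le E\le E_*+\iota' .
\end{equation}

\step5 \emph{$E$ is larger deep inside the cone than outside it.} Let $\delta_j\ge0$ be the least number such that $D\ge D_*-\delta_j$ on $\mathcal X_j$ and $E\ge E_*-\delta_j$ on $\mathcal Y_j$. By \eqref{eq-global}, $\delta_0\le D_*+\iota'$.

Let $x\in\mathcal X_{j+1}$. On the ball from \eqref{eq-laplace} we have $\Gamma_B(x,\cdot)\le\iota<c$, so by \eqref{eq-gap} this ball lies in $\mathcal Y_j$. Restricting the integral in \eqref{eq-D} to it gives
\[
D(x)\ge\alpha\zeta+\alpha(E_*-\delta_j-\iota)=D_*-\alpha(\delta_j+\iota).
\]
Let $y\in\mathcal Y_{j+1}$. For $x\notin\mathcal X_j$, bounds \eqref{eq-gap} and \eqref{eq-global} give $D(x)+\Gamma_A(y,x)/2\ge c/2-\iota'\ge D_*$. Hence $D+\Gamma_A(y,\cdot)/2\ge D_*-\delta_j$ everywhere. By \eqref{eq-E} and \eqref{eq-laplace},
\[
E(y)\ge\alpha(D_*-\delta_j-\iota)=E_*-\alpha(\delta_j+\iota).
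\]
Thus $\delta_{j+1}\le\alpha(\delta_j+\iota)$, and so $\delta_n\le\alpha^nD_*+2\iota'$. By the choice of $n$,
\begin{equation}\label{eq-inside}
E\ge E_*-\tfrac12\alpha^2\zeta-2\iota'\quad\text{on }\mathcal Y_n .
\end{equation}

Now let $y\notin K_\theta$. The zero $x_*$ of $\Gamma_A(y,\cdot)$ is a nonnegative multiple of $y$, so $\chi_\theta(x_*)=0$. On the ball of radius $1/C_*$ around $x_*$ we then have $\chi_\theta\le\iota$. By \eqref{eq-D}, \eqref{eq-laplace2} and \eqref{eq-global}, $D\le\alpha E_*+3\iota'$ on this ball. Restricting the integral in \eqref{eq-E} to it gives
\begin{equation}\label{eq-outside}
E\le\alpha^2E_*+4\iota'=E_*-\alpha^2\zeta+4\iota'\quad\text{outside }K_\theta .
\end{equation}

\step6 \emph{The conditional plan.} Let $|x|\le r\sqrt d$ and $Y\sim\gamma_\theta^*(\cdot|x)$. The density of $Y/R$ is proportional to
\[
\psi(y)=R^d\exp\{\beta(E(y)-\Gamma_B(x/R,y))\}.
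\]
Call $y$ bad if $y\notin K_\theta$ or $|y|<t_0$. Every bad $y$ satisfies $E(y)-\Gamma_B(x/R,y)/2\le E_*-\alpha^2\zeta+4\iota'$. In the first case this follows from \eqref{eq-outside}. In the second it follows from \eqref{eq-gap}, \eqref{eq-global} and $c/2\ge2D_*\ge\alpha^2\zeta$. By \eqref{eq-laplace},
\[
\int_{\rm bad}\psi\le\exp\{\beta(E_*-\alpha^2\zeta+5\iota')\}.
\]
For large $C_*$, the ball of radius $1/C_*$ around $\theta$ lies in $\mathcal Y_n$. On this ball $\Gamma_B(x/R,\cdot)\le C/C_*$, because $B_0(\theta)=0$, $u(0)=0$ and $|x/R|\le r/C_*$. By \eqref{eq-inside},
\[
\int\psi\ge\exp\{\beta(E_*-\tfrac12\alpha^2\zeta-2\iota'-C/C_*)\}.
\]
The bad set therefore has probability at most $\exp\{-\beta(\alpha^2\zeta/2-C/C_*)\}$. Since $\beta=C_*^2d/\varepsilon$, a large $C_*$ makes this at most $e^{-d}$. As $t_0>1/2$, this proves \eqref{eq-goal}.

\step7 \emph{The cone cannot be found.} The target does not depend on $\theta$, so only queries to the source matter. Let $p_0=\mathcal N(0,\frac2LI)$. Then $p_\theta(z)=p_0(z)e^{-\beta\zeta\chi_\theta(z/R)}/\mathcal Z$, and $\mathcal Z$ does not depend on $\theta$.

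Consider a reference run of the algorithm. Its input is drawn from $p_0$, its point queries are answered from $p_0/\mathcal Z$, and its sampling queries are answered from $gp_0/\int gp_0$. This run involves at most $Q+2$ points: the input, one point per query, and the output. Draw $\theta$ uniformly and independently of the run. By \eqref{eq-cap}, all these points avoid $K_\theta'$ with probability at least $1-(Q+2)e^{-d/32}$.

We couple the true run to the reference run, using the same internal randomness. Generate the input and each sample by rejection: propose $z$ from the corresponding law for $p_0$, and accept it with probability $e^{-\beta\zeta\chi_\theta(z/R)}$. While the runs agree, use the reference sample as the first proposal. Outside $K_\theta$, proposals are always accepted and point queries have identical answers. So the runs coincide on the event above. Averaging over $\theta$, there is a $\theta$ for which the true run has
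\[
\Prob(\widehat Y\in K_\theta')\le(Q+2)e^{-d/32}.
\]

Take $r=4/\sqrt L$. The rejection coupling and a chi-squared tail bound give
\[
p_\theta(|x|>r\sqrt d)\le\Prob(\chi_d^2>8d)+p_0(K_\theta)\le e^{-2d}+e^{-d/8}.
\]
By \eqref{eq-goal}, outside an event of probability at most $(Q+5)e^{-d/32}$ we have $\widehat Y\notin K_\theta'$, $Y\in K_\theta$ and $|Y|\ge R/2$. The function $z\mapsto\langle z,\theta\rangle-|z|/4$ is $\frac54$-Lipschitz. It is then at most $0$ at $\widehat Y$ and at least $R/8$ at $Y$. Hence $|\widehat Y-Y|\ge R/10>\sqrt d$.
\end{proof}

\subsection{Proof of Proposition \ref{prop-marginal}}

\begin{proof}
Fix a smooth radial bump $0\le\chi\le1$, with a profile independent of $d$, that equals $1$ near the origin and is supported in the ball of radius $1/2$. For $R\ge\sqrt d$, let $p=q\propto e^{-V}$ with
\[
V(x)=V_0(x)-\zeta R^2\chi(x/R-\theta),\qquad V_0(x)=\tfrac L4(|x|-2R)_+^2 .
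\]
For a small constant $\zeta>0$, this density is in $\cC_d(\ell,L)$. The bump is supported in $K_\theta$.

Fixing the mass in \eqref{eq-primal} shows that $\pi^*=\gamma^*/\|\gamma^*\|_1$ minimizes, among probability measures,
\[
\mathcal J(\pi)=\int\tfrac12|x-y|^2d\pi+\varepsilon\int\pi\log\pi+\tau\int\pi_x(\log\pi_x+V)+\tau\int\pi_y(\log\pi_y+V).
\]
The trial plan $\mathcal N(R\theta,I)\otimes\mathcal N(R\theta,I)$ gives $\mathcal J(\pi^*)\le-2\tau\zeta R^2+Cd$.

For a lower bound, use $\int\pi\log\pi\ge\int\pi_x\log\pi_x+\int\pi_y\log\pi_y$. Each marginal $\mu$ satisfies
\[
(\tau+\varepsilon)\int\mu\log\mu+\tau\int V_0\,d\mu\ge-(\tau+\varepsilon)\log\int e^{-\alpha V_0}\ge-CR\sqrt d .
\]
The last step uses $V_0(x)\ge d(|x/R|^2/C-C)$, which bounds the integral by $(CR/\sqrt d)^d$. Hence $\mathcal J(\pi^*)\ge-\tau\zeta R^2(1+\pi_x^*(K_\theta))-CR\sqrt d$. Comparing the two bounds gives $\pi_x^*(K_\theta)\ge0.99$ when $R$ is a large enough multiple of $\sqrt d$.

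Answers to point queries outside $K_\theta$ do not depend on $\theta$. By \eqref{eq-cap} and the reference-run argument of Step 7, for some $\theta$ the output lies in $K_\theta$ with probability at most $(Q+1)e^{-d/8}$.
\end{proof}

\end{document}
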